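# Approximation Schemes for Mixed-Criticality Scheduling with Many Criticality Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization for non-preemptive F-shaped jobs on one processor with $L$ criticality levels and no release times or deadlines. Hsieh, Kao, Liu and Wang gave a polynomial-time approximation scheme (PTAS) for $L=2$, which is job scheduling under base and additional fees, and derived the ratio $\lceil L/2\rceil(1+\epsilon)$ for larger $L$. We give a deterministic PTAS for every fixed $L$. For arbitrary $L$, we give a randomized $(1+\epsilon)$-approximation whose running time is $2^{O_\epsilon((\log L\log\log L)^2)}$ times a fixed polynomial, and a randomized $(2+\epsilon)$-approximation that is polynomial for fixed $\epsilon$. The randomized guarantees hold in expectation.

## 1 Introduction

In safety-critical systems, the time reserved for a task depends on how certain its completion must be. A braking message on a vehicle bus, for example, may be retransmitted at the expense of less important messages. The *non-preemptive mixed-criticality match-up* model [6] gives each job one processing time for every level up to its own criticality. These times grow with the level, so the job resembles the letter F. The task is to place the shapes on the time axis without overlap and with minimum makespan. The problem is strongly NP-hard already for $L=2$ levels [6].

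**Scheduling under Base and Additional Fees.** Hsieh, Kao, Liu and Wang [8] identified the case $L=2$ with Base and Additional Fee (BAF) job scheduling, where each machine costs the larger of its capacity and its load. Their main theorem is a PTAS for this case. By pairing consecutive levels they obtained the ratio $\lceil L/2\rceil(1+\epsilon)$, improving the ratio $L$ of Novak et al. [12]. To our knowledge, nothing better was known for any $L\ge3$.

**Further Related Works.** BAF scheduling is also known as extensible bin packing with unequal bin sizes. Under that name it has a PTAS due to Epstein and Tassa [4] and an efficient PTAS (EPTAS) due to Levin [10]. Dürr et al. [3] gave a quasi-polynomial scheme for triangle scheduling, the case where processing times depend only on the level. For dynamic storage allocation, Buchsbaum et al. [2] obtained the ratio $2+\epsilon$ by packing small and large items separately. Section 5 follows that outline.

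**Our Results and Discussion.** Let $|\Psi|$ be the input length and $P_{\max}$ the largest processing time. We prove that the problem admits

1. a deterministic PTAS for every fixed $L$ (Theorem 2);
2. for arbitrary $L$, a randomized algorithm with expected ratio $1+\epsilon$ and running time $2^{O_\epsilon((\log L\log\log L)^2)}|\Psi|^{O(1)}$ (Theorem 7);
3. for arbitrary $L$ and fixed $\epsilon$, randomized polynomial-time algorithms with expected makespans at most $(1+\epsilon)\mathrm{OPT}+\epsilon^{-O(1)}P_{\max}$ and $(2+\epsilon)\mathrm{OPT}$ (Theorem 8).

The second result is the main one. It is a randomized EPTAS for each fixed $L$, and it is quasi-polynomial for all $L$. The constant hidden in $O_\epsilon$ is doubly exponential in $1/\epsilon$. We claim nothing new for $L=2$, and we leave open whether there is a PTAS for unbounded $L$.

With three or more levels, a job serves both as an item and as a bin. Rounding errors then accumulate over the nesting depth, which is affordable only for small $L$. To avoid this, we round a configuration LP in the tradition of [9] with nearly unbiased errors, which mostly cancel along nested jobs. This handles the small jobs. We separate them from the large jobs by a threshold that varies with the level, in place of the fixed gaps of [8].

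**Organization of this Paper.** Section 2 reformulates the problem. Sections 3, 4 and 5 prove the three results. Appendix A contains the proofs of the technical lemmas.

## 2 Problem Definition and Notations

An instance $\Psi$ has $n$ jobs. Job $j$ has a height $h(j)\le L$ and positive rational processing times $p(j,1)\le\dots\le p(j,h(j))$. Start times $\sigma(j)\ge0$ are *feasible* if, for each level $\ell$, the intervals $[\sigma(j),\sigma(j)+p(j,\ell))$ with $h(j)\ge\ell$ are disjoint. The makespan is $\max_j(\sigma(j)+p(j,h(j)))$, and $\mathrm{OPT}$ is its minimum. In the time bounds we read $L$ as $\max\{L,4\}$.

We visit the levels from the top in *rounds* $t=1,\dots,L$. Job $j$ *arrives* in round $a_j:=L+1-h(j)$. For $t\ge a_j$ put $p_j(t):=p(j,L+1-t)$, a non-increasing function, and let $P_j:=p_j(a_j)$. A *splitter* is an auxiliary node $v$ with an arrival round $a_v$ and $p_v\equiv0$.

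**Forests.** A *forest* is a rooted forest on all jobs and possibly some splitters, with a *width* $W_v>0$ for each node. It obeys the *arrival rule*: children of a job arrive strictly later than the job, and children of a splitter arrive no earlier than the splitter. Its *cost* is the total width of its roots. It is *feasible* if
$$p_v(t)+\sum_{c\text{ child of }v,\ a_c\le t}W_c\ \le\ W_v\qquad\text{for all }v\text{ and }t\ge a_v.\tag{1}$$
The *overdraft* of $v$ is the largest violation of (1) at $v$, or $0$ if there is none. The next lemma extends the covering blocks that [12] uses for two and three levels.

**Lemma 1** (Section A.1). *Some feasible forest without splitters has cost at most $\mathrm{OPT}$. Any forest becomes feasible when each width is increased by the total overdraft in its subtree. A feasible forest yields, in polynomial time, a schedule whose makespan is at most its cost.*

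We use two counting facts, valid whenever each node is at least as wide as its children together. First, an antichain of nodes has total width at most the cost. Second, let $\psi(w)$ be $(w-z)^+$ or $w\cdot\mathbf 1[w>z]$ for some $z>0$. The *loss* of $v$ is $\psi(W_v)-\sum_c\psi(W_c)$, where $c$ ranges over its children. Since $\psi$ is non-decreasing and superadditive,
$$\text{the losses are non-negative and sum to at most the cost.}\tag{2}$$

**Parameters.** Let $\gamma>0$ be below a small absolute constant, with $1/\gamma$ an integer. For $i\ge0$ put
$$\rho_i:=(1+\gamma)^{-i},\qquad N_i:=1/\rho_i,\qquad \lambda_i:=i+1/\gamma .$$
*Band* $i$ is the interval $(\rho_{i+1},\rho_i]$. Note that $\sum_i\lambda_i^{-2}\le2\gamma$.

Let $\delta:=\gamma^{c_0}$ for a large absolute constant $c_0$. We have $\lambda_i\le(1+2\ln N_i)/\gamma$. Hence, given any absolute constant $c$, the choice of $c_0$ ensures $\lambda_i^c\le N_i$ for all bands that meet $(0,\delta]$. We use this freely. In particular,
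$$4\lambda_h^4\rho_h\le\sqrt{P_j}\qquad\text{if }P_j\le\delta\text{ lies in band }h.\tag{3}$$

Let $\nu$ be the largest power of two not exceeding $\delta^2/(2n)$. An instance is *normalized* if $\mathrm{OPT}\le1/2$ and all processing times are multiples of $\nu$. Since $P_{\max}\le\mathrm{OPT}\le nP_{\max}$, one of $O(\log n)$ scalings puts $\mathrm{OPT}$ in $[1/8,1/4]$. Rounding the times up to multiples of $\nu$ adds at most $n\nu\le\gamma$, by Lemma 1. We try all these scalings, abandon runs that fail or exceed the time bound, and keep the best schedule. It therefore suffices to bound the additive error on normalized instances.

## 3 A Deterministic PTAS for a Fixed Number of Levels

We start with a dynamic program that sweeps the size classes and treats small items as divisible sand, an idea used in [7, 10].

**Theorem 2.** *For $0<\epsilon\le1/2$, a $(1+\epsilon)$-approximate schedule can be computed deterministically in time $(nL/\epsilon)^{O(L^3\epsilon^{-1}\log(L/\epsilon))}\,|\Psi|^{O(1)}$.*

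*Proof.* Take $\gamma=\Theta(\epsilon/L^2)$. In a *relaxed solution*, each job $j$ selects

- a width $W_j\in[P_j,\min\{1,P_j/\gamma\}]$ and one of the roles *root*, *big* and *small*;
- a multiset of *offers* $(t,w)$ with $t>a_j$ and $w>\gamma W_j$;
- an amount of *sand* for each round $t>a_j$.

All amounts are multiples of $\nu$. For each $t\ge a_j$, the offers and sand of $j$ up to round $t$ must total at most $W_j-p_j(t)$. We book a small job in the band of its width, and the sand of $j$ in the band of $\gamma W_j$. We require $\sum_jW_j\le L$ and, for each round $t$ and band $i$, the following.

1. Round $t$ has equally many big jobs and offers with width in band $i$.
2. In round $t$, the sand booked in bands $0,\dots,i$ is at least the total width of the small jobs booked there.

The objective is the total width of the roots.

Take an optimal forest without splitters and with the least feasible widths, which are multiples of $\nu$. Each round is an antichain, so the widths sum to at most $L$ times the cost. Make every job with $P_j<\gamma W_j$ an isolated root of width $P_j$, and let its children take its place. This costs at most $\gamma L$. Now turn each child of $j$ into an offer if it is wider than $\gamma W_j$, and into sand otherwise. The result is a relaxed solution of value at most $\mathrm{OPT}+\gamma L$.

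Conversely, take a relaxed solution and match big jobs to offers by condition 1. For each round, lay out the small jobs on a line in band order, and do the same with the sand. Give each small job to the owner of the sand at its left end. By condition 2, a small job given to $j$ has width at most $(1+\gamma)\gamma W_j$, and $j$ exceeds its sand by at most one such job per round. Thus $j$ has overdraft $O(\gamma LW_j)$, and the total overdraft is $O(\gamma L^2)$.

To find an optimal relaxed solution, process the jobs by non-increasing $P_j$. Job $j$ affects only the $D=O(\gamma^{-1}\log(1/\gamma))$ bands that meet $[\gamma P_j,P_j/\gamma]$. For each round, store the offer and sand balances of these bands and the accumulated sand balance of the earlier bands. Store also the sum of the widths. Check both conditions for a band when the window passes it. There are $(n/\gamma)^{O(LD)}$ states. A job makes fewer than $1/\gamma$ offers, so the same bound covers its choices. ∎

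## 4 Approximation Schemes

We first present three components: a normal form for forests, a deviation bound, and an LP rounding procedure. The main algorithm follows.

A forest is *regular* if its widths are multiples of $\nu$ and every node $v$ satisfies two conditions.

- **(R1)** If $v$ is a job with $P_v$ in band $h$, then $W_v\le3\lambda_h^4\rho_h$. If $v$ is a splitter, each child has width at most $W_v/2$.
- **(R2)** For some $i$, node $v$ has at most $2\lambda_i^2$ children, and at most one of them is wider than $\rho_i$.

**Lemma 3** (Section A.2). *A normalized instance has a feasible regular forest of cost at most $\mathrm{OPT}+O(\gamma)$ in which jobs satisfy (R1) without the factor $3$. It has at most $n$ splitters, each no wider than some job.*

**Lemma 4.** *Let $X$ be a sum of independent random non-decreasing functions $\{1,\dots,L\}\to[0,b]$, and let $\mu=\mathbb EX(L)$. For every integer $r\ge1$,*
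$$\mathbb E\max_t|X(t)-\mathbb EX(t)|\le\mu/r+\sqrt{2rb\mu}.$$

*Proof.* Cut the rounds into at most $r$ intervals, on each of which $\mathbb EX$ varies by at most $\mu/r$. By monotonicity, every deviation is at most $\mu/r$ plus the largest deviation at an endpoint. There are at most $2r$ endpoints, and $X$ has variance at most $b\mu$ at each. ∎

**Fractional solutions.** A *plan* for a node consists of a width $W\le\delta$ and a multiset of offers $(t,w)$. When each offer is read as a child of width $w$ arriving in round $t$, the node must satisfy the arrival rule, (1) and regularity. The band of a plan is the band of $W$.

Provide $n$ splitters for each round. A *fractional solution* gives each node a probability distribution over its plans, where a splitter may also be absent. It must satisfy
$$y_{t,w}:=\mathbb E[\#\text{ nodes of width }w\text{ arriving in round }t]-\mathbb E[\#\text{ offers }(t,w)]\ \ge\ 0 .$$
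Its cost is $\sum_{t,w}w\,y_{t,w}$. Let $y_i(t)$ be the sum of $y_{t',w}$ over $t'\le t$ and $w$ in band $i$. A feasible regular forest with widths at most $\delta$ and at most $n$ splitters is a fractional solution in which $y$ counts the roots.

The plans of a node correspond to paths in an acyclic graph. A vertex records $W$, the index in (R2), the current round, the number and total width of the offers so far, and whether the exception in (R2) has been used. Fractional solutions are thus described by unit flows, through an LP of size polynomial in $n$, $L$ and $1/\gamma$.

**Lemma 5** (Section A.3). *Suppose a fractional solution has cost at most $A$, where $1\le A\le1/\gamma$. In randomized time polynomial in the size of the LP, one can compute a feasible forest with a label $i(v)$ on each node such that*
$$\mathbb E\Big[\sum_{v\text{ root}}(W_v-\rho_{i(v)})^++\sum_i\rho_i\max_t\big(Q_i(t)-y_i(t)\big)^+\Big]=O(\gamma A).$$
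*Here $Q_i(t)$ counts the roots with label $i$ that arrive by round $t$. The label of a node is the band of a plan in its support. Children of a splitter have larger labels than the splitter. A node whose plans have no offers is a leaf.*

### A Scheme for an Arbitrary Number of Levels

Assume that $\epsilon$ is small, and set
$$K:=\lceil1/\epsilon\rceil,\quad A:=4^K,\quad\gamma:=\frac1{KA},\quad R:=32A,\quad\theta_s:=\frac{\delta}{3\cdot2^{s}}\ \ (1\le s\le R),\quad\theta:=\theta_R .$$
We will divide the nodes into *heavy* and *light* ones. A *head* is a heavy node without a heavy parent, and a *light top* is a light node without a light parent.

**Lemma 6** (Section A.4). *A normalized instance has a feasible regular forest of cost at most $\mathrm{OPT}+O(\epsilon)\le1$, with at most $n$ splitters, and a division of its nodes with the following properties.*

1. *Heavy nodes are wider than $\theta$, and light nodes have width at most $\delta$.*
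2. *The heads have total width at most $A$, and so do the light tops.*
3. *The rounds form at most $A$ intervals, called phases, each with a threshold $\theta_s$. The heavy nodes are the jobs whose $P_j$ exceeds the threshold of their arrival phase, together with at most $2/\theta$ further nodes.*

We simplify this forest and then guess a part of it. By (R1) and (3), every job wider than $\theta$ has $P_j\ge\theta^2$. Each round has at most $\theta^{-2}$ jobs with $P_j\ge\theta^2$. So there are at most $n_H:=L\theta^{-2}+2/\theta$ heavy nodes.

**Segments.** List the heavy nodes by arrival round. Within a round, put the splitters first, by non-increasing width. Ancestors then precede their descendants. For a heavy node $v$, let $o_v$ be $W_v$ minus the total width of its heavy children. The sum of all $o_v$ is the total width of the heads, which is at most $A$.

To *trim* a node at $z<\theta$ is to turn its children of width at most $z$ into roots. By (R2) this costs at most
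$$z+2\lambda_i^2\min\{\rho_i,z\}=O_\epsilon(\sqrt z),$$
because $\lambda_i^2\sqrt{\rho_i}$ is bounded in terms of $\gamma$. If two children survive, then $\rho_i>z$. Hence $O_\epsilon(\log^2(1/z))$ children survive.

Trim all heavy nodes with $1/z=O_\epsilon(L^2)$, at total cost at most $\epsilon$. Their remaining children lie in the first $d=O_\epsilon(\log L)$ bands. Put $\tau:=\gamma^3/d$, and call $v$ *special* if $o_v>\tau$. There are at most $A/\tau$ special nodes. Trim them again with $1/z=O_\epsilon(d^2)$, at total cost at most $\epsilon$. Each keeps $O_\epsilon(\log^2d)$ children.

Cut the list greedily into $O(A/\tau)$ *segments*, each of which is a single special node or has $\sum o_v\le\tau$.

**Heavy nodes as a path.** Let $\zeta$ be the largest power of two not exceeding $\min\{\tau/n_H,\theta/4\}$. Round the heavy widths down to multiples of $\zeta$. Represent each light child of a heavy node by an offer. At special nodes, lower each offer to the least multiple of $\nu$ in its band.

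After a prefix of the list has been processed, the *state* is the set of unprocessed heavy nodes with a processed parent, together with their widths. These nodes form an antichain, so there are at most $1/\theta$ of them. We allow only states of this size whose widths lie in $(0,1]$ and are multiples of $\max\{\zeta,\nu\}$.

A *step* for $v$ removes $v$ and its width from the state, unless $v$ is a head, whose width will be guessed. It then adds heavy children to the state, chosen among the later non-heads not yet there. Finally it selects offers that are multiples of $\nu$ in the first $d$ bands. The children and offers must obey the arrival rule and cause overdraft at most $\zeta$. If $v$ is a splitter, each must have width at most $2W_v/3$.

Our forest gives a sequence of such steps. Offers can be selected one at a time while recording the round and their total. Hence the sequences of steps are the paths in an acyclic graph of size $L^{O_\epsilon(1)}n^{O(1)}$.

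**The guess and the LP.** A *guess* specifies

- the list of heavy nodes;
- the heads, their widths, and which of them are roots;
- the states at all segment boundaries, the first and last being empty;
- the offers of the special nodes.

For each head that is not a root, create a *stub*. This is a light job with the head's arrival round, whose processing times all equal the head's width. Its only plan has that width and no offers. In our forest such a head has a light parent, so its width is at most $\delta$.

The LP of a guess contains a fractional solution of cost at most $A$ for the light jobs and stubs. For each non-special segment it contains a unit flow between the two guessed states. Let $\bar Y_i(t)$ be the expected number of offers of heavy nodes in band $i$ with round at most $t$, including the guessed offers. The LP is
$$\min\sum_i\rho_if_i\qquad\text{subject to}\qquad y_i(t)\le f_i+\bar Y_i(t),\quad f_i\ge0\qquad\text{for all }i,t.\tag{4}$$

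> **Algorithm 1.** Multilevel-Approx$(\Psi,\epsilon)$
>
> For each guess whose LP is feasible:
> 1. Solve (4).
> 2. Independently for each non-special segment, sample a path from its flow.
> 3. Round the fractional solution by Lemma 5.
> 4. Take the resulting roots $v$ in order of arrival. If a heavy node has an unused offer in band $i(v)$ with round at most $a_v$, use that offer and attach $v$ to the node.
> 5. Replace each stub by its head and apply Lemma 1.
>
> Return the best schedule found.

### 4.1 Analysis of Algorithm 1

**Theorem 7.** *For every $0<\epsilon\le1/2$ there is a randomized algorithm that always returns a feasible schedule, has expected makespan at most $(1+\epsilon)\mathrm{OPT}$, and runs in time*
$$2^{O_\epsilon((\log L\,\log\log L)^2)}\cdot|\Psi|^{O(1)}.$$
*The exponent of $|\Psi|$ is an absolute constant.*

*Proof.* We first count the guesses. A heavy splitter is specified by its round, and there are $O_\epsilon(L)$ candidates for heavy jobs. By Lemma 6, the list therefore has $L^{O_\epsilon(1)}$ possibilities. The same bound holds for the at most $A/\theta$ heads with their widths, and for each of the $O_\epsilon(d)$ states. The special nodes have $O_\epsilon(d\log^2d)$ offers in total, with at most $Ld$ possibilities each. This gives $L^{O_\epsilon(d\log^2d)}$ guesses, each handled in time $L^{O_\epsilon(1)}|\Psi|^{O(1)}$.

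Next we check that Step 5 receives a forest. Label each heavy node by the band of its width, so a head and its stub have the same label. Every edge from a job leads to a later round. Every edge from a splitter leads to a larger label and to no earlier round. Hence there is no cycle.

Now fix the guess that describes the simplified forest. That forest solves (4), with $f_i$ the number of its light roots in band $i$. Its fractional solution has cost at most $A$ by Lemma 6(2). So, for an optimal solution of (4),
$$\sum_{\text{heads }v\text{ that are roots}}W_v+\sum_i\rho_if_i\le\mathrm{OPT}+O(\epsilon).\tag{5}$$

On any path, the offers of $v$ total at most $W_v+\zeta$ minus the widths of its heavy children. Over a segment this telescopes to a quantity fixed by the guess. It is at most $\tau+2n_H\zeta\le3\tau$ for a non-special segment, and at most $2A$ over the whole list.

Let $Y_i(t)$ be the sampled counterpart of $\bar Y_i(t)$. Apply Lemma 4 to the random part of $\rho_iY_i$, with $b=6\tau$ and $r=1/\gamma$. The $d$ means $\mu_i$ sum to at most $4A$. By the Cauchy–Schwarz inequality,
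$$\sum_i\rho_i\,\mathbb E\max_t|Y_i(t)-\bar Y_i(t)|\le4\gamma A+\sqrt{48\tau dA/\gamma}=O(\gamma A).\tag{6}$$

The number of roots with label $i$ that Step 4 leaves unattached is
$$\max_t(Q_i(t)-Y_i(t))^+\le f_i+\max_t(Q_i(t)-y_i(t))^++\max_t|Y_i(t)-\bar Y_i(t)| .$$
Each has width at most $\rho_i+(W_v-\rho_i)^+$. A root attached through an offer of width $w$ adds overdraft at most $\gamma w+(W_v-\rho_i)^+$. The steps themselves cause total overdraft at most $n_H\zeta\le\gamma$. Replacing stubs adds none, because a stub is a leaf at least as wide as its head.

By (5), (6) and Lemma 5, the expected cost plus overdraft is at most $\mathrm{OPT}+O(\epsilon)+O(\gamma A)$. Since $\gamma A\le\epsilon$, rescaling $\epsilon$ proves the theorem. ∎

## 5 A Polynomial-Time $(2+\epsilon)$-Approximation for Arbitrary $L$

Lemmas 3 and 5 lose nothing with $L$. This gives polynomial-time guarantees when $L$ is part of the input.

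**Theorem 8.** *For $0<\epsilon\le1/2$ and arbitrary $L$, randomized algorithms compute feasible schedules of expected makespan at most*

1. *$(1+\epsilon)\mathrm{OPT}+\epsilon^{-O(1)}P_{\max}$, in time polynomial in $|\Psi|$ and $1/\epsilon$;*
2. *$(2+\epsilon)\mathrm{OPT}$, in time $|\Psi|^{\epsilon^{-O(1)}}$.*

*Proof.* Take $\gamma=\Theta(\epsilon)$, and consider first a normalized instance with $P_{\max}\le\delta^2$. By (3), all widths in the forest of Lemma 3 are at most $\delta$. The cheapest fractional solution thus costs at most $\mathrm{OPT}+O(\gamma)\le1$. Lemma 5 with $A=1$ gives expected cost at most
$$\sum_i\rho_iy_i(L)+O(\gamma)\le\mathrm{OPT}+O(\gamma).$$

For the first claim, scale so that $\max\{4\,\mathrm{OPT},2P_{\max}/\delta^2\}\in[1/2,1]$, again by $O(\log n)$ trials. After rounding, the preceding paragraph applies. The error is $O(\gamma)(\mathrm{OPT}+P_{\max}/\delta^2)$.

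For the second claim, normalize as in Section 2 and schedule the jobs with $P_j\le\delta^2$ as above. Find an optimal forest for the other jobs by dynamic programming in order of arrival. The state lists the unprocessed jobs with a processed parent, together with their widths, which are multiples of $\nu$. These jobs form an antichain, so there are at most $\delta^{-2}$ of them. A job missing from the state at its turn becomes a root and pays for its width. Each job chooses its children subject to the arrival rule and (1). There are $(n/\nu)^{O(\delta^{-2})}$ states and transitions. The two forests together have expected cost at most $2\,\mathrm{OPT}+O(\gamma)$. ∎

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

In an optimal schedule, give job $j$ the interval from $\sigma(j)$ to the next start of a job of height at least $h(j)$, or to the makespan if there is none. Let $W_j\ge P_j$ be its length. A job that starts inside this interval is lower than $j$, and its own interval ends no later. The intervals therefore form a forest under inclusion. The children of $j$ of height at least $\ell$ have disjoint intervals that start no earlier than $\sigma(j)+p(j,\ell)$. This is (1).

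For the second claim, the increase at $v$ equals its own overdraft plus the increases at its children.

For the third, replace each splitter by its children, which preserves (1). Place the intervals of the roots side by side, and start each job at the left end of its interval. Pack the intervals of its children against the right end, with earlier arrivals further to the right. By (1), a child $c$ of $j$ and all descendants of $c$ start no earlier than $\sigma(j)+p(j,h(c))$. Unrelated jobs occupy disjoint intervals. So the schedule is feasible. ∎

### A.2 Proof of Lemma 3

We use the following operation here and in Section A.4. Let job $j$ satisfy (1), let $k(j)$ be one of its children, and put $u_j:=W_j-W_{k(j)}$. To *splice out* $j$, let $k(j)$ take its place, and remove $j$ together with its other subtrees. As $k(j)$ is later and narrower than $j$, this creates no overdraft.

Spliced jobs $j_1,\dots,j_r$ with $a_{j_{q+1}}\ge a_{k(j_q)}$ can be *chained*. Make $j_{q+1}$ a child of $j_q$, and give $j_q$ the width
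$$\max_lP_{j_l}+u_{j_q}+\dots+u_{j_r}.$$
The other children of a spliced job $j$ have total width at most $u_j$. From round $a_{k(j)}$ on, those that have arrived fit into $u_j$ even together with $p_j(t)$. Hence (1) holds along the chain.

**Bounding the widths.** Start from an optimal forest without splitters, and put $\Theta_h:=\lambda_h^4\rho_h$. For $h$ in decreasing order, we enforce $W_j\le\Theta_h$ on the jobs with $P_j$ in band $h$, at cost at most $4\lambda_h^{-2}$. The total cost thus stays below $1$.

There is nothing to do if $\Theta_h\ge1$. Otherwise $h>4/\gamma$, and $\Theta_h$ is decreasing in that range. Call a node *wide* if its width exceeds $\Theta_h$. The jobs treated earlier are not wide, and we change the widths of wide nodes only. An *offender* is a wide job with $P_j$ in band $h$.

Apply two rules as long as possible.

- If an offender $j$ has no child, set $W_j:=P_j$.
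- If an offender $j$ has an earliest child $c$ with $W_j-W_c\ge P_j$, make $c$ a sibling of $j$ (a root if $j$ is one) and decrease $W_j$ by $W_c$.

Both preserve feasibility and do not raise the cost. The process ends, since the second rule reduces the total depth. Each remaining offender has a child $k(j)$ with $u_j<P_j\le\rho_h$. Its other children are not wide. By (2) with $\psi(w)=w\cdot\mathbf 1[w>\rho_h]$, these $u_j$ sum to at most $1$.

The wide nodes form a forest with at most $1/\Theta_h$ leaves. Partition it into downward paths, one ending at each leaf. The parent of the top of a path has two wide children, so it is not an offender. Put $x:=\lambda_h^2\rho_h$. On each path, cut the sequence of offenders into runs with $\sum u_j\in[x,2x]$, except that the last run may have a smaller sum. There are at most $1/x+1/\Theta_h$ runs.

Add $2x$ to the width of every wide node. Each path causes overdraft at most $2x$ at the parent of its top, or adds $2x$ to the cost. Apart from these overdrafts, every path node now has slack $2x$ in the rounds before its successor on the path arrives.

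Process the runs from the top down. For a run $j_1,\dots,j_r$, splice out its members, chain them, and put the chain beside the node that replaces $j_1$. Narrow each remaining path node between $j_1$ and $j_r$ by the total $u_j$ of the members that were below it. The successor of such a node becomes narrower by at least the same amount and arrives no earlier. In the rounds before the old successor arrived, the slack pays for the narrowing. The replacement of $j_1$ and the chain together exceed the former width of $j_1$ by at most $\rho_h$, which we count as overdraft or cost.

All offenders now have width at most $2x+\rho_h\le\Theta_h$. The nodes with overdraft and their ancestors are wide non-offenders, so Lemma 1 changes no other width. The cost rises by at most
$$2x/\Theta_h+\rho_h(1/x+1/\Theta_h)\le4\lambda_h^{-2}.$$
After the last band, lower all widths to their least feasible values, which are multiples of $\nu$.

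**Bounding the number of children.** This step adapts linear grouping [5]. Consider a node $v$ with at least two children. Set aside a widest child, and let the others have total width $u$, in band $i$. Put $b:=\lambda_i^2$.

Among these other children, sort those of width at most $u/b$ by arrival. Cut them into consecutive groups of total width in $[2u/b,3u/b)$ and a remainder of width below $2u/b$. Put each group under a new splitter child of $v$, which has the total width and the earliest round of the group. Mark the first two splitters, as far as they exist, and the remainder. Treat all jobs in this way, and the new splitters recursively. Finally turn all marked nodes into roots.

At any round, at most one group of $v$ has partly arrived, so grouping adds less than $3u/b$ to the left side of (1). If that group stays with $v$, the first two groups have fully arrived, and their removal frees at least $4u/b$. Thus the forest is feasible.

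Node $v$ keeps at most $b+1$ children, which gives (R2). Every child of a splitter has at most half its width, which gives (R1). Before the marked nodes are detached, all leaves are jobs and every splitter has at least two children. So there are at most $n$ splitters.

Detaching costs at most $8u/b$ at $v$. In the forest before the detachment, the children of $v$ other than a widest one have total width at least $u/2$. Dealing all children alternately, in sorted order, gives two sets of total width at least $u/4$ each. Hence $v$ has loss at least $z$ for $\psi(w)=(w-z)^+$ with $z=\rho_{i+1}/4$. By (2), at most $4/\rho_{i+1}$ nodes have $u$ in band $i$. The total cost of detaching is $\sum_iO(\lambda_i^{-2})=O(\gamma)$. ∎

### A.3 Proof of Lemma 5

In this proof, $\tilde O$ hides absolute powers of $\lambda_i$. Note that $A\le\lambda_i$. We use the following theorem [1]: *any finite family of intervals can be two-colored in polynomial time so that, at every point, the numbers of intervals of the two colors differ by at most one.*

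**Step 1: Counting.** A plan *passes* if it has an offer in the band of its own width $W$. There is at most one such offer, the *main offer* $(e,W')$. All other offers are *side offers*. Splitters never pass. For a plan of $v$ that does not pass, set $e:=a_v$ and $W':=0$. In both cases put $u:=W-W'$. Then $p_v(e)\le u$, and the side offers total at most $u$.

The telescoping in (2) holds in expectation for fractional solutions. For $\psi(w)=w\cdot\mathbf 1[w>\rho_{i+1}]$, a plan of band $i$ has loss $u$. Therefore
$$\sum_v\mathbb E[u_v;\ \text{band }i]\le A.\tag{7}$$
In particular, the expected number of non-passing plans of band $i$ is at most $2AN_i$. This number equals $y_i(L)$ plus the expected number of side offers in band $i$.

For every $t$, the sum $\sum_j\Pr[\text{band }i,\ a_j\le t<e_j]$ is at most $y_i(t)$ plus the expected number of side offers in band $i$ up to round $t$. So it too is at most $2AN_i$.

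Let $J_i$ be the set of jobs that use band $i$ with positive probability. If $j\in J_i$ has $P_j$ in band $h$, then (R1) and (3) give $i\le h\le2i$ and $N_h=O(\lambda_i^4N_i)$. The jobs of $J_i$ thus use $O(\lambda_i)$ bands $i'$, all with $N_{i'}=O(\lambda_i^4N_i)$. Hence, for every $t$,
$$\sum_{j\in J_i}\Pr[j\text{ does not pass}]+\sum_{j\in J_i}\Pr[a_j\le t<e_j]=O(A\lambda_i^5N_i).\tag{8}$$

**Step 2: Classes.** Put $g_i:=\rho_i\lambda_i^{-4}$. For a width $w$ in band $i$, draw $\xi$ uniformly from $[0,\lambda_i^2g_i)$ and round $w+\xi$ up to a multiple $\hat w$ of $g_i$. The *class* of $w$ is $(i,\hat w)$. We have $0\le\hat w-w\le2\rho_i\lambda_i^{-2}$, and band $i$ has at most $\lambda_i^4$ classes. Write $i(k)$ for the band of class $k$.

Each node independently draws a *sample*: a plan, and classes for its width and offers. The width and the main offer share one $\xi$, and all other shifts are independent.

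For a passing plan of band $i$, let $Z:=\hat W'-\hat W+u$. Given the plan,
$$\Pr[\hat W'\ne\hat W]\le u/g_i,\qquad\mathbb EZ^2\le2ug_i,\qquad\mathbb E\big|\mathbb E[Z\mid\hat W]\big|\le2u\lambda_i^{-2}.\tag{9}$$
Indeed, $\hat W-\hat W'$ is a non-negative multiple of $g_i$ with mean $u$. This gives the first bound and $\mathbb E|Z|\le2u$. The second follows from $|Z|<g_i$. For the third, $Z$ is a $g_i$-periodic function of $W+\xi$ with mean zero. Every value of $\hat W$ corresponds to a full period, except possibly the two extreme values. Those two together make up one of the $\lambda_i^2$ periods.

Let $F_{vk}(t)$ be the indicator that $v$ has class $k$ and $a_v\le t$, minus the number of its class-$k$ offers with round at most $t$. The distribution of a class depends only on the width. Hence
$$\sum_v\mathbb EF_{vk}(t)=\hat y_k(t):=\sum_{t'\le t}\sum_wy_{t',w}\Pr[w\text{ gets class }k].\tag{10}$$
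Each $\hat y_k$ is non-negative and non-decreasing, and those of band $i$ sum to $y_i$.

**Step 3: Flexible jobs.** For $P_j$ in band $h$, put $\eta_j:=\lambda_h^{-11}$ and $\bar u_j:=\mathbb Eu_j$. By (7),
$$\sum_j\eta_j\bar u_j=O(\gamma A).\tag{11}$$
Call $j$ *flexible* if it passes with probability greater than $1-\eta_j$. For such a job, let $\alpha_j$ and $\beta_j$ be the first rounds $t$ at which $\Pr[e_j\le t]$ reaches $\eta_j$ and $1-\eta_j$, respectively. Then $a_j<\alpha_j\le\beta_j$. From $p_j(e_j)\le u_j$ we get
$$p_j(\alpha_j)\le\bar u_j/\eta_j,\qquad p_j(\beta_j)\le2\bar u_j .$$

Put $I_j:=[a_j,\beta_j)$. Bound (8) has three consequences for the jobs of $J_i$.

- Only $\tilde O(N_i)$ of them are not flexible.
- Each round lies in at most $m_i=\tilde O(N_i)$ of their intervals $I_j$.
- Each round lies in $O(A\lambda_i^5N_i)$ of their intervals $[a_j,\alpha_j)$.

If a flexible job samples $e_j>\beta_j$, move its main offer to round $\beta_j$. This causes expected overdraft at most $2\eta_j\bar u_j$. From now on, $e_j$ and $F$ refer to the modified samples, and (10) holds with $\le$.

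For flexible $j$, let $H_{jk}(t)$ indicate that $j$ has class $k$ and $a_j\le t<e_j$. For all other nodes let $H_{vk}:=0$. Then
$$F_{vk}=H_{vk}+X^+_{vk}-X^-_{vk},$$
where the non-decreasing functions $X^\pm_{vk}$ count the following events of class $k$.

- A side offer counts in $X^-$ from its round on.
- A node that is not a flexible job, or does not pass, counts in $X^+$ from its arrival on. Its main offer, if any, counts in $X^-$ from its round on.
- A flexible passing job with $\hat W'\ne\hat W$ counts from round $e_j$ on, in $X^+$ for the class of $W$ and in $X^-$ for the class of $W'$.

By (R2), each of these functions is $O(\lambda_i^2)$ for a class in band $i$. By Step 1, (9) and the first consequence above, their expected totals are $\tilde O(N_i)$. Apply Lemma 4 with $r=\lceil N_i^{1/3}\rceil$. The expected largest deviation of $\sum_vX^\pm_{vk}$ from its mean is $\tilde O(N_i^{2/3})$.

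**Step 4: Troubled jobs.** The functions $H$ are not monotone, and a union bound over all rounds would depend on $L$. We control them by rejecting some samples.

Process the flexible jobs by non-increasing length of $I_j$. Maintain the sum $S_k(t)$ of $H_{jk}(t)-\mathbb EH_{jk}(t)$ over the jobs accepted so far. Job $j$ is *troubled* if, at its turn, $S_k(t)>N_{i(k)}^{2/3}$ for some $t\in I_j$ and some $k$ with $j\in J_{i(k)}$. Otherwise it is accepted. This decision is independent of the sample of $j$. At the end, $S_k(t)\le N_{i(k)}^{2/3}+1$ for all $k$ and $t$.

We claim that $j$ is troubled with probability at most $\eta_j^2$. Fix a class $k$ in a band $i$ with $j\in J_i$. An interval processed earlier that meets $I_j$ contains its first or last round. So at most $2m_i$ earlier jobs $j'$ affect $S_k$ on $I_j$.

As checkpoints in $I_j$, take its first round, the arrivals of these jobs, and the rounds at which some $\mathbb EH_{j'k}$ drops below a multiple of $1/m_i$. There are $O(m_i^2)$ checkpoints, and they are not random. Between consecutive checkpoints no $H_{j'k}$ increases, so $S_k$ increases by at most $2$.

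At a fixed round, $S_k$ is a martingale in the processing order. Only $m_i$ fixed jobs can change it, each by at most $1$. By Azuma's inequality, class $k$ troubles $j$ with probability at most
$$O(m_i^2)\exp\big(-(N_i^{2/3}-2)^2/(2m_i)\big)\le N_i^{-1}.$$
If $P_j$ is in band $h$, there are $O(\lambda_h^5)$ classes to consider, all with $N_i\ge\sqrt{N_h}$. The claim follows.

A troubled job discards its sample. It receives some class that its width takes with positive probability, and makes one main offer of the same class in round $\alpha_j$. Its overdraft is at most $p_j(\alpha_j)$, which contributes at most $\eta_j\bar u_j$ in expectation.

We choose these classes by bitwise rounding, as in [11]. Let $q_{jk}$ be the probability that the width of $j$ gets class $k$. Round these numbers to multiples of $2^{-B}\le\min_j\eta_j$, changing each by at most $2^{-B}$ and preserving zeros and $\sum_kq_{jk}=1$.

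For $b=B,\dots,1$, each troubled job has an even number of entries that are odd multiples of $2^{-b}$. Pair them. For each pair of classes $\{k,k'\}$, use [1] to color the intervals $[a_j,\alpha_j)$ of the jobs with that pair. Move $2^{-b}$ from $q_{jk}$ to $q_{jk'}$, or the other way, according to the color. In the end every troubled job has one class.

A class has $\tilde O(1)$ possible partners. So all stages together change the sum of $q_{jk}$ over the intervals containing a given round by $\tilde O(1)$. Originally, $q_{jk}\le\mathbb EH_{jk}(t)+\eta_j$ for $t\in[a_j,\alpha_j)$. For $k$ in band $i$, the number of troubled jobs of class $k$ with $t\in[a_j,\alpha_j)$ is therefore at most
$$\sum_{j\text{ troubled}}\mathbb EH_{jk}(t)+O(A\lambda_i^{-6}N_i)+\tilde O(1).\tag{12}$$

**Step 5: The forest.** Define $F'$ like $F$, after the troubled jobs have been changed. Put
$$D_k:=\max_t\Big(\sum_vF'_{vk}(t)-\hat y_k(t)\Big)^+ .$$
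By (10), $D_k$ is at most the sum of four terms: the largest deviations from Step 3, the bound on $S_k$, the error terms in (12), and $\sum_{j\text{ troubled}}X^-_{jk}(L)$.

Weight these terms by $\rho_{i(k)}$ and sum over the classes. In expectation, the first three give
$$\sum_i\rho_i\lambda_i^4\Big(\tilde O(N_i^{2/3})+O(A\lambda_i^{-6}N_i)\Big)=O(\gamma A).$$
For the fourth, (9) gives $\mathbb E\sum_k\rho_{i(k)}X^-_{jk}(L)\le(2+\lambda_h^4)\bar u_j$ when $j$ is flexible and $P_j$ is in band $h$. Job $j$ is troubled with probability at most $\eta_j^2$, independently of its sample. By (11) we conclude that
$$\mathbb E\sum_k\rho_{i(k)}D_k=O(\gamma A).\tag{13}$$

Process the nodes in order of arrival, breaking all ties by a fixed rule. Node $v$ takes an unused offer of its class with round at most $a_v$, and becomes a child of the owner. If there is no such offer, it becomes a root. Label each node by the band of its class.

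Edges from jobs lead to later rounds, and edges from splitters lead to larger labels and no earlier rounds. So we obtain a forest with the stated structural properties. The number of class-$k$ roots up to round $t$ is
$$\max_{t'\le t}\Big(\sum_vF'_{vk}(t')\Big)^+\le\hat y_k(t)+D_k .$$
With (13), this bounds the second sum in the lemma.

**Step 6: The widths.** A *lane* is a maximal path whose edges come from main offers. It lies in one band. Set $Z_v:=0$ for troubled jobs and non-passing nodes. Let $B_v\ge0$ be the largest partial sum of the values $Z$ down the lane from $v$, including the empty sum. Give $v$ the width $\hat W_v+B_v$.

If $c$ takes the main offer of $v$, then $B_v\ge Z_v+B_c$. For untroubled $v$ this says
$$\hat W_v+B_v\ge u_v+\hat W_c+B_c .$$
So rounding the main offers causes no overdraft. Three sources of overdraft remain.

1. Steps 3 and 4 contribute $O(\gamma A)$ in expectation, by (11).
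2. Rounding the side offers contributes at most $\sum_i2AN_i\cdot2\rho_i\lambda_i^{-2}=O(\gamma A)$ in expectation.
3. Each lane contributes the value $B_v$ of its top node. We count this also when the top is a root.

To bound the last source, condition on all plans and on all classes except those of the main offers. This fixes the troubled jobs and their classes, and the $Z_j$ remain independent. By (7) and (9), the absolute conditional means of the $Z_j$ in band $i$ have expected total at most $2A\lambda_i^{-2}$.

Subtract these means and reveal the $Z_j$ in order of arrival. The lane of $j$ depends only on main offers of jobs that arrived earlier, so it is known before $Z_j$ is revealed. For each node $v$, the centered sum along the lane with top $v$ is thus a martingale, taken to be zero if $v$ is not a top. Let $M_v\ge0$ be its maximum. Doob's inequality, (7) and (9) give
$$\mathbb E\sum_{v\text{ in band }i}M_v^2\le8g_iA .$$

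Use $M_v\le\kappa+M_v^2/\kappa$ at each top, with $\kappa:=\rho_i\lambda_i^{-2}$. A top is a root or takes a side offer. So band $i$ has at most $2AN_i+\sum_{i(k)=i}\mathbb ED_k$ tops in expectation. Their values $B_v$ have expected total at most
$$O(A\lambda_i^{-2})+\rho_i\sum_{i(k)=i}\mathbb ED_k ,$$
which sums to $O(\gamma A)$ by (13).

Finally, a root of band $i$ has $\hat W_v\le(1+\gamma)\rho_i$, and $\mathbb E\sum_i\rho_iQ_i(L)=O(A)$. Removing the overdrafts by Lemma 1 therefore gives the bound on the first sum in the lemma. ∎

### A.4 Proof of Lemma 6

Start from the forest of Lemma 3, whose cost is at most $1$.

**Phases.** A non-root node $c$ is *pending* in round $t$ if its parent has arrived by $t$ and $c$ has not. Let $G_s(t)$ be $\theta_s$ times the number of pending nodes wider than $\theta_s/2$. The pending nodes form an antichain, so
$$\sum_sG_s(t)\le\sum_{c\text{ pending}}\ \sum_{s:\,\theta_s<2W_c}\theta_s\le4 .$$

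The nodes wider than $\theta_s/2$ form a forest with at most $2/\theta_s$ leaves. Its edges split into at most that many downward paths. Each path contributes one pending node during one interval of rounds. Hence the increases of $G_s$ over all rounds total at most $2$.

Let $\phi\in\{2^{-K-1},\dots,2^{-2K}\}$. In any round, at most $8/\phi\le R/4$ indices have $G_s>\phi/2$. Call $s$ *good* for an interval of rounds if $G_s\le\phi$ throughout it. Cut the rounds greedily into maximal intervals with at least $R/2$ good indices, and let $n_\phi$ be their number.

From the first round of one interval to the first round of the next, at least $R/4$ of the functions $G_s$ climb from at most $\phi/2$ to above $\phi$. The ranges $(\phi/2,\phi)$ are disjoint for different $\phi$. Therefore
$$\sum_\phi(n_\phi-1)\cdot\frac R4\cdot\frac\phi2\le2R .$$
One of the $K$ values of $\phi$ thus has $n_\phi\phi\le17/K$. Its intervals are our phases. For $K\ge17$ there are at most $4^K=A$ of them.

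**Thresholds.** A node $v$ wider than $\theta$ is *ordinary* if it has a child $k(v)$ with $u_v:=W_v-W_{k(v)}<\theta/2$, and *exceptional* otherwise. By (R1), ordinary nodes are jobs.

Apply (2) with $\psi(w)=(w-\theta/2)^+$. An ordinary node has loss $u_v$. An exceptional node has loss at least $\theta/2$, whether it has zero, one or several children wider than $\theta/2$. So the $u_v$ sum to at most $1$, and at most $2/\theta$ nodes are exceptional.

An ordinary job is *borderline for* $s$ if $P_j\le\theta_s<W_j$. By (3) it has $P_j\ge\theta^2$, so the band $h$ of $P_j$ satisfies $\log\lambda_h=O(K)$. Since $W_j/P_j\le2\lambda_h^4$, the job is borderline for only $O(K)$ indices.

For each phase, choose the good index $s$ that minimizes the total $u_j$ of the borderline jobs arriving in that phase, and *select* those jobs. By averaging, all selected jobs together have $\sum u_j=O(K/R)=O(\epsilon)$.

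**Separation.** Consider a phase with threshold $\theta_s$. For a selected job $j$, the child $k(j)$ is wider than $\theta_s/2$ and is pending during $[a_j,a_{k(j)})$. The overlap of these intervals is largest at some arrival round, which lies in the phase. It is therefore at most $\phi/\theta_s$. So the selected jobs split into at most $\phi/\theta_s$ sequences with disjoint intervals.

Cut each sequence into runs with $\sum u_j\in[\theta_s,2\theta_s]$, except that the last run may have a smaller sum. Splice out all selected jobs, and chain each run as a new tree. The cost rises by at most $2\sum u_j+n_\phi\phi=O(\epsilon)$.

The new width of a selected job is at most $3\theta_s\le\delta$, and less than three times its old width. Only its widest child has changed. At all other nodes, children have only been replaced by narrower ones. So the forest is regular.

Call a node heavy if it is not selected and is wider than the threshold of its phase, and light otherwise. Property 1 is immediate. Every job with $P_j$ above its threshold is heavy, and every other heavy node is exceptional. This is property 3.

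For property 2, observe that no light node has a heavy descendant in its own phase. An unselected light node is no wider than the threshold, and neither are its descendants. The descendants of a selected job are selected or narrower than $\theta$.

If one head lay below another head of the same phase, its light parent would contradict this observation. If one light top lay below another of the same phase, its heavy parent would do so. In each phase, the heads thus form an antichain, and so do the light tops. Summing over the at most $A$ phases proves property 2. ∎
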